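# Weisfeiler-Lehman meets PSPACE: a threshold at laziness one third

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weisfeiler-Lehman (WL) distance of Chen, Lim, Mémoli, Wan and Wang compares labeled Markov chains. It is a supremum over all depths, and each fixed depth is computable in polynomial time. For random walks on graphs that stay in place with probability $q>1/2$, linear depth is known to decide whether the supremum is positive. We show that polynomial depth persists down to $1/3$ and no further. If all holding probabilities exceed $1/3$, depth $100n^8$ suffices for arbitrary chains with $n$ states in total. For every rational $q<1/3$, regular digraphs of bounded degree with two labels can require depth $2^{\Omega(n)}$, and deciding whether their WL distance vanishes is PSPACE-complete. As a consequence, the WL distance between Eulerian digraphs is computable to any relative precision in polynomial time when $q>1/3$, and is PSPACE-hard to approximate within any factor when $q<1/3$. The same threshold governs the number of layers needed by Markov chain neural networks.

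## 1 Introduction

The Weisfeiler-Lehman (WL) test repeatedly relabels each vertex of a graph by its own label together with the multiset of its neighbors' labels. Chen et al. [1] replaced this pair by one probability measure, the law of the label seen after one step of a Markov chain. Comparing the results of $k$ such rounds by optimal transport gives a distance $d_{\rm WL}^{(k)}$, and the *WL distance* is $d_{\rm WL}=\sup_k d_{\rm WL}^{(k)}$. It was proposed as a polynomial time lower bound for a Gromov-Wasserstein distance, and it describes the separating power of Markov chain neural networks (MCNNs).

The running time proved in [1], however, is for a given depth $k$. The depth needed is bounded there only for walks on graphs with holding probability $q>1/2$. In that range the old label of a vertex is the heaviest atom of its new label, so nothing is forgotten. The distance then matches the WL test after a relabeling [1, Proposition 3.3], and by the bound for that test [11], depth $n$ detects whether it is positive [1, Corollary 3.5]. In a general chain, states with different labels may later receive the same label, and the process need not stabilize.

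**Results and relation to earlier work.** We show that the WL distance has two different thresholds. Its agreement with the WL test fails for every rational $q<1/2$ (Example 1). Its tractability survives down to $q=1/3$. Above $1/3$, polynomial depth suffices for all chains (Theorem 3.1). Below $1/3$, exponential depth can be necessary and the zero test is PSPACE-complete (Theorem 3.2). Thus, unless P = PSPACE, the WL distance is not polynomial time computable on the class for which it was defined. By contrast, the Gromov-Wasserstein distance of [1] vanishes exactly on isomorphic pairs, so its zero test is in NP.

The closest later work on $d_{\rm WL}$ interprets it through Markovian couplings [2] and proves geometric convergence of $d^{(k)}_{\rm WL}$ for ergodic chains [3]. A convergence rate controls additive error, but does not say when the distance first becomes positive. The discounted variant in [3] is a bisimulation metric [4], and such metrics are computable in polynomial time [5].

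Problems about an exact time step are known to be hard for general Markov decision processes [6, 8]. Adapted transport is PSPACE-hard for succinctly described processes [9]. Here the chains are explicit, irreducible and lazy, and the only available control is the choice of a coupling.

Our reduction borrows two ideas: encoding monotone gates by equivalences between states, as in [5], and iterating a monotone circuit, as for one-letter alternating automata [6, 7]. Its new ingredient is a gate that erases its own past despite holding probability $1/3$. The upper bound rests on a potential function and a rigidity lemma. Its last step is the classical dimension argument for equivalence of probabilistic automata [10].

All proofs are given in the appendices.

## 2 Preliminaries

### 2.1 The WL distance

A *labeled measure Markov chain* (LMMC) consists of a finite set $X$, a Markov kernel $x\mapsto m_x$, a fully supported stationary distribution $\mu_X$, and a label function $\ell$ from $X$ to a metric space. We call $m_x(x)$ the *holding probability* of $x$. The WL measure hierarchy is
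$$\mathfrak l^{(0)}=\ell,\qquad \mathfrak l^{(k+1)}(x)=(\mathfrak l^{(k)})_\# m_x .$$
For two LMMCs on $X$ and $Y$ with a common label space,
$$d_{\rm WL}^{(k)}=d_{\rm W}\big((\mathfrak l^{(k)})_\#\mu_X,\ (\mathfrak l^{(k)})_\#\mu_Y\big),\qquad d_{\rm WL}=\sup_{k\ge0}d_{\rm WL}^{(k)},$$
where every space of measures carries the $1$-Wasserstein distance $d_{\rm W}$.

Throughout, $V=X\sqcup Y$, $n=|V|$, and $P$ is the $V\times V$ matrix with rows $m_x$. We use three facts from [1].

- **(F1)** $d_{\rm WL}^{(k)}$ is nondecreasing in $k$ [1, Proposition 3.1].
- **(F2)** Let $c_k(x,y)$ be the distance between $\mathfrak l^{(k)}(x)$ and $\mathfrak l^{(k)}(y)$. With cost $c_k$, the optimal transport cost from $m_x$ to $m_y$ is $c_{k+1}(x,y)$, and that from $\mu_X$ to $\mu_Y$ is $d^{(k)}_{\rm WL}$ [1, Lemma A.1].
- **(F3)** For Euclidean labels, some $k$-layer MCNN separates two LMMCs iff $d^{(k)}_{\rm WL}>0$ [1, Proposition 4.1].

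**Digraphs as LMMCs.** Our digraphs have no loops or repeated arcs. A digraph is *Eulerian* if it is strongly connected and every vertex has equal, positive in- and out-degree. For $q\in[0,1)$, its *$q$-chain* is given by
$$m_v=q\,\delta_v+\frac{1-q}{\deg v}\sum_{v\to v'}\delta_{v'},\qquad \mu(v)=\frac{\deg v}{|E|},$$
where $E$ is the set of arcs. For connected undirected graphs this is the chain used in [1].

### 2.2 The separation depth

**Definition 1.** The *separation depth* of two LMMCs is the least $k$ with $d^{(k)}_{\rm WL}>0$. It is infinite if $d_{\rm WL}=0$.

Let $\pi_k$ be the partition of $V$ into level sets of $\mathfrak l^{(k)}$, and let $\sim_k$ be its equivalence relation. Let $A_k\subseteq\mathbb R^V$ be the space of functions constant on its classes. Viewing measures as vectors and putting $w=\mu_X-\mu_Y$, we have
$$x\sim_{k+1}y\iff m_x-m_y\perp A_k,\qquad\qquad d^{(k)}_{\rm WL}=0\iff w\perp A_k. \tag{1}$$
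In particular, $\pi_k$ determines $\pi_{k+1}$, so a finite separation depth is less than $n^n$. For rational inputs, storing the current partition and a counter decides $d_{\rm WL}=0$ in polynomial space.

## 3 The threshold at one third

**Theorem 3.1.** Consider two LMMCs with $n$ states in total, all of whose holding probabilities exceed $1/3$. If $d^{(k)}_{\rm WL}=0$ for all $k\le100n^8$, then $d_{\rm WL}=0$.

The bound does not depend on how close the holding probabilities are to $1/3$.

**Theorem 3.2.** For every rational $q\in[0,1/3)$ there are constants $D$ and $c>0$ such that the following hold for $q$-chains of $D$-regular Eulerian digraphs with labels in $\{0,1\}$.

1. Deciding whether $d_{\rm WL}=0$ is PSPACE-complete.
2. For infinitely many $n$, some pair with $n$ vertices in total has finite separation depth at least $2^{cn}$.

By (F3), the pairs in item 2 can be separated by an MCNN, but only by one with at least $2^{cn}$ layers, whatever its width. Under the hypothesis of Theorem 3.1, $100n^8$ layers separate every pair that any MCNN separates.

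**Corollary 3.3.** Fix a rational $q\in[0,1)$, and consider $q$-chains of Eulerian digraphs with integer labels.

1. If $q>1/3$, a number in $[(1-2^{-b})d_{\rm WL},\,d_{\rm WL}]$ can be computed in time polynomial in $b$ and the input size.
2. If $q<1/3$, approximating $d_{\rm WL}$ within any finite factor is PSPACE-hard, even if the factor depends on the input.

### 3.1 Comparison with the WL test

Theorem 3.1 does not follow from the convergence of the WL test, because the two notions of equivalence differ below $1/2$.

**Example 1.** For every rational $q\in[0,1/2)$ there are two connected undirected regular graphs, of equal order and degree and with three labels, that the WL test distinguishes in two rounds although their $q$-chains have $d_{\rm WL}=0$. See Appendix A.2. Adding the degree and the order to the labels, as in [1, Proposition 3.3], changes nothing. So the constant $1/2$ in that proposition cannot be lowered.

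Nor does Theorem 3.1 follow from an early repetition among the partitions $\pi_k$.

**Example 2.** Take the directed cycle $\mathbb Z_p$ with $p\ge5$ odd, $q=1/2$ and $\ell(x)=\min(x,p-x)$. The next label of $x$ records the unordered pair of the labels of $x$ and $x+1$. By induction, the classes of $\pi_k$ are the sets $\{x,-x-k\}$, so the partitions have period $p$. A disjoint union of such cycles, with distinct prime lengths and disjoint label sets, can have superpolynomial period.

### 3.2 Reversible chains

Directed edges are necessary in Theorem 3.2.

**Proposition 3.4.** For two reversible LMMCs, with any holding probabilities, a finite separation depth is at most $2n^4$.

## 4 The hierarchy above one third

In this section all holding probabilities exceed $1/3$. A new label then leaves at most two candidates for the old one. This lets us view the classes of $\pi_{k+1}$ as the edges of a graph on the classes of $\pi_k$.

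### 4.1 Leaning and traps

For a nonempty $U\subseteq V$ and $x\in U$, let $\bar m_x$ be $m_x$ conditioned on $U$. Since $\bar m_x(x)>1/3$, we can fix, once for each $U$, a number $\theta\in(0,1/3)$ such that
$$1-2\theta\le\bar m_x(x)\quad\text{and}\quad\theta\ne\bar m_x(B)\qquad\text{for all }x\in U,\ B\subseteq U .$$
Then $R_x=\bar m_x-(1-2\theta)\delta_x$ is a nonnegative measure of mass $2\theta$.

**Definition 2.** A state $x\in U$ *leans on* $B\subseteq U$ if $R_x(B)>\theta$. Its *score* on $B$ is
$$\operatorname{sc}_x(B)=\mathbf 1[x\in B]+\mathbf 1[x\text{ leans on }B].$$
A *trap* is a nonempty proper subset $B$ of $U$ all of whose states lean on $B$.

The set $U$ is *permanent from time $k$* if it is a union of $\pi_j$-classes for every $j\ge k$. It is *trap-free at time $k$* if none of its traps is a union of $\pi_k$-classes.

**Lemma 4.1.** Let $U$ be permanent from time $k$, and let $B\subseteq U$.

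1. Each $x\in U$ leans on exactly one of $B$ and $U\setminus B$. Any two sets on which $x$ leans intersect.
2. If $B$ is a union of $\pi_k$-classes, the score on $B$ is constant on each class of $\pi_{k+1}|_U$.
3. If $B$ is a trap and a union of $\pi_k$-classes, then $B$ and $U\setminus B$ are permanent from time $k$.

### 4.2 The class graph and its potential

**Lemma 4.2.** Let $U$ be permanent from time $k$. Each class $\alpha$ of $\pi_{k+1}|_U$ is of exactly one of the following kinds, where $a,b$ denote classes of $\pi_k|_U$.

- An *edge* joining $a\neq b$: every state of $\alpha$ lies in one of $a,b$ and leans on the other.
- A *loop* at $a$: every state of $\alpha$ lies in $a$ and leans on $a$.
- A *stub* at $a$: every state of $\alpha$ lies in $a$ and leans on no class of $\pi_k|_U$.

**Definition 3.** The *class graph* $\Gamma_k$ of $U$ has the classes of $\pi_k|_U$ as *vertices* and the classes of $\pi_{k+1}|_U$ as *links*, attached as in Lemma 4.2. The *degree* of a vertex is its number of incident links, with loops counted once. A *leaf* is a vertex of degree one, and an edge is *pendant* if it is incident with a leaf.

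Let $t_k$ be the number of vertices and $h_k$ the total number of loops and stubs. The *potential* of $U$ is
$$\Phi_k=2t_k+h_k\le3|U|.$$

Note that the links of $\Gamma_k$ are the vertices of $\Gamma_{k+1}$. Also, as a subset of $U$, a link can only intersect vertices incident with it.

**Lemma 4.3 (Monotonicity).** Let $U$ be permanent from time $k$ and trap-free at time $k$, with $\Phi_k\ge6$. Then $\Phi_{k+1}\ge\Phi_k$. If equality holds, then:

1. $t_k\ge2$, and all degrees in $\Gamma_k$ are at most two;
2. $\Gamma_{k+1}$ has exactly one loop at each pendant edge of $\Gamma_k$, no other loops, and no stubs.

A constant potential forces the kind of periodic motion seen in Example 2.

**Lemma 4.4 (Rigidity).** Let $U$ be permanent from time $s$. Suppose that for $s\le k\le s'$ it is trap-free and has a constant potential $\Phi_k\ge6$. Then:

1. for $s<k<s'$, two states of $U$ are $\sim_{k+1}$-equivalent iff they have equal scores on all classes of $\pi_k|_U$;
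2. there is $1\le p\le4|U|$ such that $\pi_{k+p}|_U=\pi_k|_U$ whenever $s<k$ and $k+p<s'$.

To prove Theorem 3.1, we find a long interval on which $V$ splits into permanent sets, each of which is periodic or contains at most two classes. On a set with at most two classes the update of $A_k$ is linear. The whole hierarchy is then described by a linear recurrence of polynomial order.

## 5 The hierarchy below one third

### 5.1 Monotone networks

A *network* is a finite set $\mathcal G$ of gates, each declared even or odd. Every gate $g$ has four inputs $g_1,\dots,g_4$ of the opposite parity, with repetitions allowed. An initial configuration $v_0\in\{0,1\}^{\mathcal G}$, which vanishes on odd gates, evolves by
$$v_{k+1}(g)=\big(v_k(g_1)\vee v_k(g_2)\big)\wedge\big(v_k(g_3)\vee v_k(g_4)\big).$$
Thus $v_k$ is supported on gates with the parity of $k$. One odd gate $o$ with four equal inputs is the *output*. The *firing time* is the least $k$ with $v_k(o)=1$, and may be infinite.

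**Lemma 5.1.** For every deterministic one-tape Turing machine there is a constant $C$ with the following property. Given an initial configuration on $r$ cells that the machine never leaves, one can construct in polynomial time a network with at most $Cr$ gates, each wired to at most $C$ others. Its firing time is finite iff the machine accepts, and is at least the running time of the machine.

### 5.2 A gate that forgets

Let $\Omega=\{0,1,2\}^2$, with elements written $ij$. The *row* of $ij$ is $i$. Its *type* is $j$ if $j\ne i$, and $*$ if $j=i$. For $\{i,j,l\}=\{0,1,2\}$, define a kernel $\kappa$ on $\Omega$ by
$$\kappa_{ii}=\tfrac13(\delta_{ii}+\delta_{jl}+\delta_{lj}),\qquad \kappa_{ij}=\tfrac13(\delta_{ij}+\delta_{jl}+\delta_{ll}).$$
Its holding probabilities are $1/3$. It is doubly stochastic, since $ll$ is entered from $ll,ij,ji$ and $jl$ is entered from $jl,ii,ij$. Two further properties can be read off the definition.

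- **(K1)** The three successors of any state in row $i$ have types $*,j,l$.
- **(K2)** The three successors of any state lie in three different rows.

So one round of the hierarchy turns any function of the type into a function of the row, and a second round makes it constant. Four distinct labels, enough to record two input bits, can be erased completely.

To write into a gate and read from it, we use
$$f=\mathbf 1[\text{type}\in\{*,1\}]-\tfrac59,\qquad f'=\mathbf 1[\text{type}\in\{*,2\}]-\tfrac59,\qquad \rho=\delta_{00}-\delta_{01}+\delta_{10}-\delta_{12}.$$
The functions $f,f'$ sum to zero over $\Omega$. The signed measure $\rho$ gives mass zero to every row, and masses $+1,-1,-1,+1$ to the types $*,1,2,0$.

### 5.3 The two chains

Fix a rational $q\in[0,1/3)$ and a network in which each gate is wired to at most $C$ others. Form a simple undirected graph on $\mathcal G$ from the wires and a path through all gates. Let $J$ be the symmetric kernel that crosses each edge of this graph with probability $1/(C+3)$ and otherwise stays in place. Let $u$ be the uniform measure on $\Omega$, and put
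$$\varepsilon=1-3q,\qquad \eta=\frac{\varepsilon}{72(C+3)}.$$
The chain $\mathcal X$ on $\mathcal G\times\Omega$ has kernel
$$m_{(g,\omega)}=(1-\varepsilon)\,\delta_g\otimes\kappa_\omega+\varepsilon\,J_g\otimes u+\eta\Big(f(\omega)(\delta_{g_1}+3\delta_{g_2})+f'(\omega)(\delta_{g_3}+3\delta_{g_4})\Big)\otimes\rho. \tag{2}$$
The chain $\mathcal Y$ is the same, except that the last term is omitted when $g=o$. Both carry the uniform measure and the labels
$$\ell(g,\omega)=v_0(g)\cdot\mathbf 1[\omega\text{ has type }*].$$

**Proposition 5.2.** The chains $\mathcal X$ and $\mathcal Y$ are irreducible and doubly stochastic, and their holding probabilities exceed $q$. Their separation depth equals the firing time of the network.

## 6 Conclusion and future directions

The depth needed to detect a positive WL distance jumps from polynomial to exponential at holding probability $1/3$, and the zero test jumps from P to PSPACE-complete. Neither argument covers the value $q=1/3$ itself. The exponent in Theorem 3.1 has not been optimized, and below the threshold a gap remains between $2^{\Omega(n)}$ and $n^n$. Finally, our hardness results concern the zero test and relative error. We do not determine the complexity of additive approximation for general LMMCs.

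## References

[1] S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. arXiv:2202.02495, 2022.

[2] S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. The Weisfeiler-Lehman distance: reinterpretation and connection with GNNs. arXiv:2302.00713, 2023.

[3] T. Brugère, Z. Wan, Y. Wang. Distances for Markov chains, and their differentiation. arXiv:2302.08621, 2023.

[4] S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056, 2024.

[5] D. Chen, F. van Breugel, J. Worrell. On the complexity of computing probabilistic bisimilarity. FoSSaCS, 2012.

[6] L. Doyen, T. Massart, M. Shirmohammadi. The complexity of synchronizing Markov decision processes. arXiv:1604.01942, 2016.

[7] P. Jančar, Z. Sawa. A note on emptiness for alternating finite automata with a one-letter alphabet. Information Processing Letters 104, 2007.

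[8] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. arXiv:1807.04920, 2018.

[9] S. Ben Daniel. Causal distance: comparing randomized computations that must be matched in time. arXiv:2612.12703, 2026.

[10] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. SIAM Journal on Computing 21, 1992.

[11] A. Krebs, O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: lower bounds for the depth. LICS, 2015.

## A Extra details

### A.1 From doubly stochastic matrices to digraphs

**Lemma A.1.** Let $Q$ be an irreducible doubly stochastic matrix on a labeled set $X$, with diagonal entries greater than $q$. Let $D$ be a positive integer such that $N=D(Q-qI)/(1-q)$ has even integer entries. Then there is a labeled $D$-regular Eulerian digraph on $X\times\mathbb Z_{D+1}$ whose $q$-chain satisfies $\mathfrak l^{(k)}(x,i)=\mathfrak l^{(k)}(x)$ for all $k$. If $Q$ is symmetric, the digraph is an undirected graph.

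*Proof.* Label $(x,i)$ by $\ell(x)$, and draw arcs from $(x,i)$ to $(y,i\pm j)$ for $1\le j\le N(x,y)/2$. These offsets are distinct and nonzero modulo $D+1$, so there are no loops or repeated arcs. All row and column sums of $N$ equal $D$, which gives regularity. If $N$ is symmetric, so is the arc relation.

Since $N(x,x)>0$, each fiber $\{x\}\times\mathbb Z_{D+1}$ is strongly connected. Irreducibility of $Q$ then makes the whole digraph strongly connected. The projection to $X$ pushes $m_{(x,i)}$ to $Q(x,\cdot)$, and the identity follows by induction on $k$. ∎

The stationary measures are uniform, so this replacement preserves every $d^{(k)}_{\rm WL}$.

### A.2 The graphs of Example 1

Fix a rational $r$ with $q<r<1/2$. Label $i\in\{0,\dots,5\}$ by $\lfloor i/2\rfloor$. Let $\bar i$ be the mate of $i$ in the pairing $\{1,2\},\{3,4\},\{5,0\}$, and let $u_i$ be uniform on the three states with the parity of $i$. Define
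$$m^X_i=r(\delta_i+\delta_{\bar i})+(1-2r)u_i,\qquad m^Y_i=r(\delta_i+\delta_{\bar i})+(1-2r)u_{i+1}.$$
Each parity class contains one state of each label and one state of each pair. By induction, for $k\ge1$ the value $\mathfrak l^{(k)}(i)$ depends only on the pair $\{i,\bar i\}$ and is the same in both chains. Hence $d_{\rm WL}=0$.

Both kernels are symmetric and irreducible, so Lemma A.1, with a common $D$, turns them into connected regular graphs. The color of a vertex over $i$ after one round of the WL test is equivalent to the pair $(\ell(i),\mathfrak l^{(1)}(i))$. It is the same in both graphs, and it determines $i$. The second round therefore records $i$ and the $i$th row of the transition matrix. These rows differ between the two chains, so the test distinguishes the graphs.

## B Proofs

We prove the lemmas of Sections 4 and 5 first and then deduce the results of Section 3.

### B.1 Proofs from Section 4

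#### Proof of Lemma 4.1

If $R_x(B)=\theta$, then also $R_x(U\setminus B)=\theta$. Whichever of the two sets omits $x$ would have $\bar m_x$-measure $\theta$, which was excluded. Item 1 now follows because $R_x$ has mass $2\theta$.

Since $1-2\theta>\theta$, we have $\operatorname{sc}_x(B)=0$ iff $\bar m_x(B)<\theta$. The scores on $B$ and $U\setminus B$ add up to two, so $\operatorname{sc}_x(B)=2$ iff $\bar m_x(B)>1-\theta$. Thus the score is a function of $m_x(B)/m_x(U)$, and item 2 follows from (1).

A trap $B$ equals $\{x\in U:\operatorname{sc}_x(B)=2\}$. If it is a union of $\pi_j$-classes for some $j\ge k$, item 2 shows that it is a union of $\pi_{j+1}$-classes. Item 3 follows by induction. ∎

#### Proof of Lemma 4.2

Suppose some $x\in\alpha$ lies in $a$ and leans on $b\ne a$. Then every $y\in\alpha$ has score one on both $a$ and $b$. It cannot lie in both or lean on both, so it lies in one and leans on the other.

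If some $x\in\alpha$ lies in $a$ and leans on $a$, every $y\in\alpha$ has score two on $a$.

In the remaining case, no state of $\alpha$ leans on any class. Pick a class $a$ that intersects $\alpha$. Every $y\in\alpha$ has score one on $a$, and hence lies in $a$. ∎

#### Proof of Lemma 4.3

Trap-freeness at time $k$ has two consequences.

- **(T1)** If $t_k\ge2$, then for every vertex $a$, some state outside $a$ leans on $a$. Otherwise $U\setminus a$ would be a trap. This state belongs to an edge incident with $a$.
- **(T2)** A connected component of $\Gamma_k$ without stubs is all of $\Gamma_k$. Otherwise the union of its vertices would be a trap.

If $t_k=1$, then $h_k=t_{k+1}\ge4$, and so $\Phi_{k+1}\ge2t_{k+1}>2+t_{k+1}=\Phi_k$.

Now let $t_k\ge2$, and let $\lambda$ be the number of leaves. By (T1) all degrees are positive, so
$$2t_{k+1}-h_k=\sum_a\deg a\ \ge\ 2t_k-\lambda, \tag{3}$$
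with equality iff all degrees are at most two.

Let $a$ be a leaf and $\alpha$ its only link. Then $a\subseteq\alpha$. By (T1), $\alpha$ is an edge and contains a state that leans on $a$. That state also leans on $\alpha$, so $\Gamma_{k+1}$ has a loop at $\alpha$.

Distinct leaves have distinct edges, since otherwise (T2) would make $\Gamma_k$ a single edge, with $\Phi_k=4$. Therefore
$$h_{k+1}\ge\lambda. \tag{4}$$
Adding (3) and (4) gives $\Phi_{k+1}\ge\Phi_k$. If equality holds, then both (3) and (4) are equalities, which gives items 1 and 2. ∎

#### Proof of Lemma 4.4

Let $s<k<s'$. By Lemma 4.3 at times $k-1$ and $k$, the graph $\Gamma_k$ has no stubs, has at least two vertices, and has degrees at most two. By (T2) it is connected. It is therefore a cycle, or a path with at most one loop at each end.

Since $\Phi_k\ge6$, it is not a single edge, a pair of parallel edges, or an edge with exactly one loop. In particular, distinct links have distinct sets of endpoints, and distinct vertices have distinct sets of incident links.

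Write $a_k(x)$ for the vertex of $\Gamma_k$ containing $x$, and $b_k(x)$ for the vertex on which $x$ leans. The latter exists for $s<k\le s'$, because there are no stubs. For $s<k<s'$, the class $a_{k+1}(x)$ is the unique link with endpoint set $\{a_k(x),b_k(x)\}$. This set is determined by the scores of $x$. Together with Lemma 4.1(2), this proves item 1.

**Claim.** For $s<k\le s'-2$, the set $\{a_{k+1}(x),b_{k+1}(x)\}$ is the set of all links of $\Gamma_k$ at $b_k(x)$.

*Proof of the claim.* Put $a=a_k(x)$, $b=b_k(x)$ and $\alpha=a_{k+1}(x)$. The link $\alpha$ is incident with $b$. So is $b_{k+1}(x)$, since it intersects $b$ by Lemma 4.1(1). Hence the claim can fail only if $b$ has a second link $\beta$ and $b_{k+1}(x)=\alpha$. Suppose this happens.

Then $\gamma=a_{k+2}(x)$ is a loop of $\Gamma_{k+1}$ at $\alpha$. By Lemma 4.3(2), $\alpha$ is a pendant edge of $\Gamma_k$. Since $b$ has degree two, the leaf is $a$, and $a\subseteq\alpha$. The link $\beta$ is not a loop, since $\Gamma_k$ would then be an edge with exactly one loop. So $\beta$ joins $b$ to a vertex $c\notin\{a,b\}$.

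Let $\zeta=b_{k+2}(x)$. If $\zeta=\gamma$, then $\Gamma_{k+2}$ has a loop at $\gamma$. This contradicts Lemma 4.3(2) at time $k+1$, because $\gamma$ is not an edge of $\Gamma_{k+1}$. So $\zeta\ne\gamma$.

The state $x$ leans on both $\alpha$ and $\zeta$, so $\zeta$ is a link of $\Gamma_{k+1}$ at $\alpha$. As $\gamma$ is the only loop there, $\zeta$ is an edge joining $\alpha$ to some $\alpha'\ne\alpha$. The state $x$ also leans on $b$, so there is a state $y\in\zeta\cap b$. It belongs to one of the two links at $b$.

- If $y\in\alpha$, it leans on $a\subseteq\alpha$. As a member of $\zeta$, it also leans on $\alpha'$.
- If $y\in\beta$, it leans on $c$. As a member of $\zeta$ outside $\alpha$, it also leans on $\alpha\subseteq a\cup b$.

In both cases $y$ leans on two disjoint sets, a contradiction. This proves the claim.

For a vertex $b$ of $\Gamma_k$, let $b^*$ be the link of $\Gamma_{k+1}$ whose endpoints are the links of $\Gamma_k$ at $b$. It exists by (T1) and the claim, and
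$$a_{k+2}(x)=b_k(x)^*. \tag{5}$$
The map $b\mapsto b^*$ is surjective by (5). It is injective because distinct vertices have distinct sets of links.

Let $I_k$ be the bipartite incidence graph between the vertices and links of $\Gamma_k$. It is a path or a cycle, with $e\le2|U|$ edges. Fixing the classes of $\pi_{k+1}|_U$ and sending $b$ to $b^*$ gives an isomorphism $I_k\to I_{k+1}$. Use these isomorphisms to identify all $I_k$, $s<k<s'$, with one graph $I$.

The sequence $k\mapsto a_k(x)$ is now a walk on $I$. By (5), it proceeds from $a_{k+1}(x)$ to the neighbor other than $a_k(x)$, and turns back only at an end of the path. Every such walk has period dividing $2e$. Since $x\sim_ky$ iff $a_k(x)=a_k(y)$, item 2 holds with $p=2e$. ∎

### B.2 Proofs from Section 5

#### Proof of Lemma 5.1

This is the standard tableau construction. Include the control state in the symbol of the scanned cell. We may assume that halting configurations repeat, and that acceptance is signaled by one fixed symbol in the first cell.

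Encode a configuration by one bit for each pair (cell, symbol). Each bit of the next configuration is an OR of ANDs of bits from at most three adjacent cells. An empty OR is replaced by the AND of two different bits of one cell. One step is thus computed by a layered circuit of constant even depth $L$, with $O(r)$ gates and bounded fan-out, using binary ANDs, binary ORs and copy gates. All three are special cases of our gate.

Identify layer $L$ with layer $0$, and give each gate the parity of its layer. Initialize layer $0$ with the initial configuration and all other gates with zero. At time $jL$, layer $0$ encodes the $j$th configuration. Finally, let $o$ be a new gate that copies the accepting bit of layer $0$. ∎

#### Proof of Proposition 5.2

**The kernels.** The last term of (2) is supported on gates $g'$ wired to $g$. Its entries have absolute value less than $8\eta=\varepsilon/(9(C+3))$, which is the value of the second term there. So all entries are nonnegative, and they are positive whenever $J_g(g')>0$. This gives irreducibility.

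The first two terms together form a doubly stochastic matrix. The last has zero row sums because $\rho$ has mass zero, and zero column sums because $f$ and $f'$ sum to zero. Since $J_g(g)>0$, the holding probabilities exceed $(1-\varepsilon)/3=q$. The same arguments apply to $\mathcal Y$.

**The simulation.** In $\mathcal X$, write $\mathfrak l^{(k)}_g(\omega)=\mathfrak l^{(k)}(g,\omega)$, and define the *signal* of $g$ by
$$S_k(g)=(\mathfrak l^{(k)}_g)_\#\rho .$$
This is a finitely supported signed measure with integer masses in $[-2,2]$. By (2),
$$\mathfrak l^{(k+1)}_g(\omega)=(1-\varepsilon)(\mathfrak l^{(k)}_g)_\#\kappa_\omega+\varepsilon\,(\mathfrak l^{(k)})_\#(J_g\otimes u)+\eta\big(f(\omega)S+f'(\omega)S'\big), \tag{6}$$
where $S=S_k(g_1)+3S_k(g_2)$ and $S'=S_k(g_3)+3S_k(g_4)$. The middle term does not depend on $\omega$. By the bound on the masses, $S=0$ iff $S_k(g_1)=S_k(g_2)=0$, and likewise for $S'$.

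We prove the following by induction on $k$.

- **(I1)** If $g$ has the parity of $k$, then $\mathfrak l^{(k)}_g$ depends only on the type, and $S_k(g)\ne0$ iff $v_k(g)=1$.
- **(I2)** Otherwise $\mathfrak l^{(k)}_g$ depends only on the row, and hence $S_k(g)=0$.

Both hold at $k=0$, where $S_0(g)=v_0(g)(\delta_1-\delta_0)$. Assume they hold at time $k$.

If $g$ has the parity of $k$, its inputs have zero signal. By (K1), the first term of (6) depends only on the row. This gives (I2) at time $k+1$.

If $g$ has the parity of $k+1$, the first term of (6) is constant by (K2). So, for some measure $\nu$, the function $\mathfrak l^{(k+1)}_g$ takes the values
$$\nu+\eta(S+S'),\qquad \nu+\eta S,\qquad \nu+\eta S',\qquad \nu$$
on the types $*,1,2,0$ respectively. Therefore
$$S_{k+1}(g)=\delta_{\nu+\eta(S+S')}-\delta_{\nu+\eta S}-\delta_{\nu+\eta S'}+\delta_\nu .$$
This vanishes if $S=0$ or $S'=0$. Otherwise it has positive mass at $\nu$. Thus it is nonzero iff $v_{k+1}(g)=1$, which gives (I1).

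**The comparison.** Let $k^*\ge1$ be the firing time. If $k+1<k^*$, the input of $o$ has zero signal at time $k$, so the term omitted from $\mathcal Y$ contributes nothing to (6). By induction, the two hierarchies agree state by state at all times $k<k^*$.

If $k^*$ is finite, they still agree at time $k^*$ outside $\{o\}\times\Omega$. On that set, $\mathfrak l^{(k^*)}$ is constant in $\mathcal Y$ by (I2) and (K2). It is nonconstant in $\mathcal X$, because $S\neq0$. The pushforwards of the uniform measure therefore differ, and the separation depth is $k^*$. ∎

### B.3 Proofs from Section 3

#### Proof of Theorem 3.1

**Step 1: a long interval with no structural change.** We define partitions $\mathcal U_k$ of $V$ into *blocks* that are permanent from time $k$ and trap-free at time $k$. Start from $\mathcal U_{k-1}$, with $\mathcal U_{-1}=\{V\}$. As long as some block has a trap that is a union of $\pi_k$-classes, split the block along it. Lemma 4.1(3) shows that permanence is preserved.

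The partitions $\mathcal U_k$ only get finer, so they take at most $n$ values. While $\mathcal U_k$ is constant, $\max(\Phi_k,5)$ is nondecreasing for each block $U$ by Lemma 4.3, and it increases fewer than $3|U|$ times. So the time axis splits into at most $3n^2$ intervals, on each of which $\mathcal U_k$ and all these quantities are constant.

It follows that they are constant on an interval $[s,s']\subseteq[0,100n^8]$ with $s'-s\ge33n^6$. Fix the corresponding blocks. Call a block *small* if its potential is at most five on $[s,s']$, and a *clock* otherwise. A small block contains at most two classes throughout the interval.

For a clock $U$, let $p_U\le4|U|$ be the period from Lemma 4.4. Let $(\sigma^U_k)_{k>s}$ be the $p_U$-periodic sequence that agrees with $\pi_k|_U$ for $s<k<s'$. Since $s'-s>p_U+2$, Lemma 4.4(1) and periodicity show that for every $k>s$, the partition $\sigma^U_{k+1}$ groups states by their scores on the classes of $\sigma^U_k$. By Lemma 4.1(2), for every $k>s$,
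$$\pi_k|_U=\sigma^U_k\quad\Longrightarrow\quad\pi_{k+1}|_U\text{ refines }\sigma^U_{k+1}. \tag{7}$$

**Step 2: a linear model.** For a partition $\pi$, let $E(\pi)=\sum_{a\in\pi}\mathbf 1_a\mathbf 1_a^{\top}$. Define positive semidefinite matrices $M_k$ for $k>s$ as follows. Put $M_{s+1}=E(\pi_{s+1})$, and let $M_{k+1}$ be block diagonal with
$$M_{k+1}|_{U\times U}=\begin{cases}(PM_kP^\top)|_{U\times U}&\text{if $U$ is small},\\ E(\sigma^U_{k+1})&\text{if $U$ is a clock}.\end{cases}$$
Put $\Delta_k(x,y)=(m_x-m_y)^\top M_k(m_x-m_y)$, and consider three families of equations.

- **(C1)** $\Delta_k(x,y)\,\Delta_k(y,z)\,\Delta_k(z,x)=0$ for all $x,y,z$ in a common small block.
- **(C2)** $M_{k+1}(x,y)\,\Delta_k(x,y)=0$ for all $x,y$ in a common clock.
- **(C3)** $w^\top M_kw=0$.

Call a time $k>s$ *good* if the image of $M_k$ is $A_k$. The time $s+1$ is good. At a good time, (1) and positive semidefiniteness show that $\Delta_k(x,y)=0$ iff $x\sim_{k+1}y$. Hence, at a good time:

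- (C1) says that $\pi_{k+1}$ has at most two classes in each small block;
- (C2) says that $\sigma^U_{k+1}$ refines $\pi_{k+1}|_U$ for each clock;
- (C3) says that $d^{(k)}_{\rm WL}=0$.

We claim that if $k$ is good and satisfies (C1) and (C2), then $k+1$ is good. Since the blocks are permanent, we can check this block by block.

On a clock, goodness gives $\pi_k|_U=\sigma_k^U$. Then (7) and (C2) give $\pi_{k+1}|_U=\sigma^U_{k+1}$, as required.

On a small block, the image of $M_{k+1}|_{U\times U}$ is $\{(P\varphi)|_U:\varphi\in A_k\}$, because $M_k$ is positive semidefinite with image $A_k$. This space contains the constants. By (1), it lies in $A_{k+1}|_U$ and separates the classes of $\pi_{k+1}|_U$. There are at most two such classes, so it equals $A_{k+1}|_U$. This proves the claim.

By the choice of $[s,s']$ and induction, every $k$ with $s<k<s'-1$ is good and satisfies (C1)–(C3). These are at least $27n^6$ consecutive times.

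**Step 3: the equations hold forever.** Let $z_k$ consist of the entries of $M_k$ and, for each clock $U$, the indicator vector of $k\bmod p_U$. It has at most $n^2+4n\le3n^2$ coordinates, and $z_{k+1}=Tz_k$ for a fixed matrix $T$.

The left side of each equation in (C1)–(C3) is a fixed homogeneous polynomial in $z_k$ of some degree $j\le3$. It is therefore a linear functional of $z_k^{\otimes j}$. This vector evolves by $T^{\otimes j}$ in dimension at most $27n^6$. By the Cayley–Hamilton theorem, a functional that vanishes at $27n^6$ consecutive times vanishes at all later times.

So (C1)–(C3) hold for all $k>s$. By the claim in Step 2, every $k>s$ is good, and (C3) gives $d^{(k)}_{\rm WL}=0$. Hence $d_{\rm WL}=0$. ∎

#### Proof of Theorem 3.2

Membership in PSPACE was noted in Section 2.2.

Apply Lemma 5.1 to two fixed machines, with a common constant $C$. The first decides quantified Boolean formulas in polynomial space. The second counts in binary on its $r$ cells and accepts after $2^{\Omega(r)}$ steps.

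The entries of (2) have a common denominator that depends only on $q$ and $C$. So Lemma A.1, with a constant $D$, turns $\mathcal X$ and $\mathcal Y$ into $D$-regular Eulerian digraphs with $O(r)$ vertices, in polynomial time. By Proposition 5.2, their separation depth is the firing time.

For the first machine, $d_{\rm WL}>0$ iff the formula is true. Since PSPACE is closed under complement, item 1 follows. The second machine gives item 2. ∎

#### Proof of Corollary 3.3

An approximation within a finite factor decides whether $d_{\rm WL}=0$, so item 2 follows from Theorem 3.2. We prove item 1.

Let $N$ be a common denominator of all transition and stationary probabilities, chosen with polynomial bit length. By (F2) and the integrality of transportation polytopes, $N^kc_k$ and $N^{k+1}d^{(k)}_{\rm WL}$ are integral. Thus $d^{(k)}_{\rm WL}$ can be computed exactly in time polynomial in $k$ and the input size. Moreover, Theorem 3.1 gives
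$$d_{\rm WL}=0\qquad\text{or}\qquad d_{\rm WL}\ge N^{-100n^8-1}. \tag{8}$$

We now make the geometric convergence of [3] quantitative for Eulerian digraphs, by a standard mixing argument. Let $\tau_k$ be the maximum of $c_k$ over pairs of vertices in the same digraph. By (F2), $\max_{X\times Y}c_k$ is nonincreasing in $k$, so by (F1) it bounds $d_{\rm WL}$ from above. The triangle inequality then gives
$$0\le d_{\rm WL}-d^{(k)}_{\rm WL}\le\max_{X\times Y}c_k-\min_{X\times Y}c_k\le2\tau_k .$$

In either digraph, let $\varphi\in L^2(\mu)$ have mean zero. Then
$$\|\varphi\|^2-\|P\varphi\|^2=\sum_x\mu(x)\operatorname{Var}_{m_x}\varphi\ \ge\ \frac{q(1-q)}{|E|}\sum_{x\to y}\big(\varphi(x)-\varphi(y)\big)^2\ \ge\ \frac{q(1-q)}{n^3}\|\varphi\|^2 .$$
The last step uses $|E|\le n^2$ and the Cauchy–Schwarz inequality along a path from a maximum of $\varphi$ to a minimum.

Apply this repeatedly to $\varphi=\mathbf 1_y-\mu(y)$. Since $\mu\ge n^{-2}$, there is $L=O_q(n^3\log n)$ with $P^L(x,y)\ge\mu(y)/2$ for all $x,y$ in the same digraph. Two independent walks therefore meet by time $L$ with probability at least $\frac14\sum_y\mu(y)^2\ge\frac1{4n}$.

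Let the walks move together once they meet. Using this coupling in (F2) gives $\tau_{k+L}\le(1-\frac1{4n})\tau_k$, and hence
$$d_{\rm WL}-d^{(k)}_{\rm WL}\le2\tau_0\Big(1-\frac1{4n}\Big)^{\lfloor k/L\rfloor}.$$
For some $k$ polynomial in $b$ and the input size, the right side is at most $2^{-b}N^{-100n^8-1}$. By (8), $d^{(k)}_{\rm WL}$ is then the required approximation. ∎

#### Proof of Proposition 3.4

The matrix $P$ is self-adjoint with respect to $\mu_X+\mu_Y$. So it is diagonalizable with real eigenvalues, and it is injective on its image.

Put $W_k=PA_k$. By (1), $x\sim_{k+1}y$ iff every function in $W_k$ agrees at $x$ and $y$. In particular $W_k\subseteq A_{k+1}$, so $PW_k\subseteq W_{k+1}$. Hence $\dim W_k$ is nondecreasing, and it takes at most $n$ values. It is therefore constant on $2n^3$ consecutive times $s,s+1,\dots$ below $2n^4$. At these times $W_k=P^{k-s}W_s$.

For $\varphi\in W_s$ and $x,y\in V$, the sequence $j\mapsto P^{2j}\varphi(x)-P^{2j}\varphi(y)$ is a linear combination of at most $n$ exponentials with positive bases. By Rolle's theorem, it either vanishes identically or has at most $n-1$ zeros.

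So for each pair $x,y$, the relation $x\sim_{s+2j+1}y$ holds either for all $0\le j<n^3$ or for at most $n-1$ of them. Discard those values of $j$ for every pair of the second kind. At least $n^3-\binom n2(n-1)\ge2$ values remain, and they all give the same partition.

Thus two of $\pi_0,\dots,\pi_{2n^4}$ coincide. By (1), no new partition occurs later, and the bound follows. ∎
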